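# Control Among Three or More Modules Makes Neural Collective Influencers Harder to Approximate, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust network of networks (NoN) of Morone, Roth, Min, Stanley and Makse, influential nodes are located by silencing a fraction $q$ of the inputs so as to minimize a non-backtracking eigenvalue $\lambda$. Their algorithm is a heuristic. We ask how well any polynomial-time algorithm can do in the worst case. For $m\ge2$ modules and fixed $0<q\le1/2$ we find a sharp boundary, $Q_m(q)=2q+(1-2/m)\min(2q,1-2q)$. With any fixed budget above it, an efficient algorithm brings $\lambda+1$ within a constant factor of its optimum at budget $q$. Below it, assuming the Unique Games Conjecture, even a factor $N^{1-\varepsilon}$ is NP-hard on $N$ nodes. For the neural collective influencers, the fewest inputs whose removal gives $\lambda\le1$, we give a 3-approximation on every NoN. Under the same conjecture, every factor below $9/4$ is NP-hard with three modules, and every factor below $2.01$ remains so on sparse, locally tree-like NoN. Single networks admit a factor 2, so the control rule makes the problem strictly harder.

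---

The modules of the brain exchange information, and they also switch one another on and off. Morone et al. [1] combined these two roles in a robust network of networks (R-NoN). A node with links to other modules stays active as long as it and at least one of those neighbors receive input. This rule avoids the cascades of power-grid models [2] and tolerates extensive random failure [3]. To locate the essential nodes, Ref. [1] extends optimal percolation [4] to the NoN and lowers a non-backtracking (NB) eigenvalue greedily, using the Collective Influence (CI) index. The method is tested numerically against high-degree removal, and no bound on its distance from the optimum is given.

For single networks the limits of such optimization are largely known. Optimal percolation is closely tied to the removal of cycles [5]. Leaving at most one cycle per component can be approximated within a factor 2 [6,7], which is optimal under the Unique Games Conjecture (UGC) [8,9]. A decycling guarantee of this kind has recently been combined with CI [10]. A budget factor slightly above 2 brings the density of a network within a constant of its optimum [11], and there are approximation algorithms for the adjacency eigenvalue [12]. For interdependent networks with a similar support rule, hardness is known for a different objective, the failure of a prescribed number of nodes [13]. We know of no approximation guarantee for the R-NoN problem, and of no lower bound beyond those inherited from single networks.

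The purpose of this work is to measure the computational cost of control. We determine it exactly for minimizing the eigenvalue up to a constant factor, and within a factor $4/3$ for the set of influencers.

## Results

An *$m$-NoN* is a simple graph on $N$ nodes with a given partition into $m$ modules. Links inside a module are *intralinks*, and the others are *control links*. Let $\mathcal F(i)$ be the set of the $k_i^{\rm out}$ control neighbors of $i$. We *silence* a set $S$ by putting $n_i=0$ on $S$ and $n_i=1$ elsewhere. The rule of Ref. [1] is

$$
\sigma_i=n_i\Big[1-\prod_{j\in\mathcal F(i)}(1-n_j)\Big]\ \text{ if }\mathcal F(i)\neq\emptyset,\qquad \sigma_i=n_i\ \text{ otherwise.}\tag{1}
$$

The nodes with $\sigma_i=1$, with all links of both kinds among them, form the *active graph*. Let $\lambda(S)$ be the spectral radius of its NB matrix, or zero if it has no links. The two optimization problems of Ref. [1] are

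$$
\lambda^*(q)=\min_{|S|\le qN}\lambda(S),\qquad q_{\rm infl}=\min\{|S|/N:\ \lambda(S)\le1\}.\tag{2}
$$

A minimizer of the second is a set of neural collective influencers (NCI).

Our algorithms are unconditional, and our lower bounds assume the UGC. A proof of the conjecture was announced in a 2026 preprint [14], but we keep it as an explicit hypothesis. All proofs are in the Supplementary Info.

**The boundary of efficient optimization.—** Suppose an algorithm must compete with $\lambda^*(q)$ but may silence more than a fraction $q$. The budget it needs is

$$
Q_m(q)=2q+\Big(1-\frac2m\Big)\min(2q,\,1-2q).\tag{3}
$$

**Theorem 1.** *Fix $m\ge2$ and rationals $0<\varepsilon<q\le1/2$.*

*(a) A polynomial-time algorithm finds, in every $m$-NoN, a set $S$ with*
$$|S|\le(Q_m(q)+\varepsilon)N,\qquad \lambda(S)\le81\,\varepsilon^{-2}\,(\lambda^*(q)+1).$$

*(b) Under the UGC, it is NP-hard to distinguish $m$-NoN with $\lambda^*(q)\le N^\varepsilon$ from those with $\lambda^*(Q_m(q)-\varepsilon)\ge N^{1-\varepsilon}$.*

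*(c) Under the UGC, for every $g$ there is a constant $\Lambda$ with the following property. For every constant $L>\Lambda$, it is NP-hard to distinguish $\lambda^*(q)\le\Lambda$ from $\lambda^*(Q_m(q)-\varepsilon)\ge L$ on $m$-NoN of bounded degree and girth greater than $g$.*

Here and below, the degree bound may depend on all the fixed constants. Part (c) places the boundary in the sparse, locally tree-like regime for which message passing is designed.

For $q\le1/4$ the budget must grow by the factor $4-4/m$. For three modules, the number in the brain NoN of Ref. [1], this is $8/3$. The factor is the product of two losses. Choosing which nodes to inactivate is a vertex cover problem on the intralinks, and costs a factor 2. By Eq. (1), a controlled node is inactive exactly when all its control links have a silenced end. Carrying out the choice is therefore a second vertex cover problem, on a graph properly colored by the modules, and costs Hochbaum's factor $2-2/m$ [15]. Our construction forces both losses at once.

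**Hardness of the neural collective influencers.—** Theorem 1 does not settle the NCI problem. In its hard instances the planted solution leaves many loops of control links, so that $\lambda>1$. A different construction removes them.

**Theorem 2.** *Assume the UGC, and fix $0<\varepsilon<1/10$ and $L>1$. On 3-NoN of bounded degree with all $k_i^{\rm out}\le3$, it is NP-hard to distinguish*
$$q_{\rm infl}\le\tfrac14+\varepsilon\qquad\text{from}\qquad\lambda^*\big(\tfrac9{16}-\varepsilon\big)\ge L.$$
*For every fixed $g$, the same holds on such NoN of girth greater than $g$, with $0.5025$ in place of $9/16$. Hence approximating the NCI within any constant below $9/4$ is NP-hard, and any constant below $2.01$ is NP-hard at large girth.*

The obstruction is a control circuit of 16 nodes: a tetrahedron with two extra nodes on each edge. Four silenced inputs inactivate one corner and its three edges, and leave a single ring. Each edge is inactivated by two of the four such patterns, yet inactivating all the edges takes nine inputs. We wire many circuits together so that four inputs per circuit suffice, up to a small error, while finding a solution with noticeably fewer than nine is hard.

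**An algorithm with a guarantee.—** One input can inactivate arbitrarily many nodes, and some nodes can be inactivated by the joint loss of many inputs. Nevertheless the NCI can be approximated within an absolute constant.

**Theorem 3.** *A deterministic polynomial-time algorithm finds, in every NoN, a set $S$ with $\lambda(S)\le1$ and $|S|\le3\,q_{\rm infl}N$. There is no restriction on the degrees, the girth or the number of modules.*

The proof uses the double role of a control link. If both its ends receive input, both are active, and the link carries messages. The condition $\lambda\le1$ thus forces the surviving control graph to be very sparse, which limits the second of the two losses.

**Comparison of universality classes.—** Reference [1] distinguishes the R-NoN from a modular single network, where $\sigma_i=n_i$, by its capacity for control. Table I shows that from three modules on they also differ computationally.

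| Class | Budget factor for $\lambda+1$ within a constant ($q\le1/4$) | Approximation threshold for NCI |
|---|---|---|
| Modular single network | 2 | 2 |
| R-NoN, two modules | 2 | between 2 and 3 |
| R-NoN, three modules | 8/3 | between 9/4 and 3 |
| R-NoN, $m\ge4$ modules | $4-4/m$ | between 9/4 and 3 |

*Table I. Worst-case thresholds, assuming the UGC and P ≠ NP. The first row follows from earlier work [6,9,11].*

## Discussion

Under the assumptions of Table I, Theorems 1 and 2 bound the guarantee of CI at every radius, with or without reinsertion, and of any polynomial-time successor. The eigenvalue bound is attained. For the NCI we have not determined the exact threshold, and we do not know whether it exceeds 2 with two modules.

These are worst-case statements. They do not say that CI performs poorly on the random or fMRI networks of Ref. [1]. They also concern the spectral criterion of that work: the lower bounds leave a large eigenvalue, and we do not claim that they leave an extensive component. For measured networks, the linear program behind Theorem 3 gives a lower bound on $q_{\rm infl}$ that is always within a factor 3. Any proposed set of influencers can be checked against it.

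# Supplementary Info

## The non-backtracking eigenvalue in the NoN

The matrix of Ref. [1] weights each NB step by the state $\sigma$ of the node it passes. Its closed walks are those of the active graph, so its spectral radius is $\lambda(S)$. We use two standard facts.

**(F1)** The eigenvalue does not increase on passing to a subgraph. It is at most the maximum degree and at least the minimum degree minus one. Indeed, the matrix is nonnegative and its row sums are degrees minus one.

**(F2)** We have $\lambda\le1$ exactly for *pseudoforests*, the graphs in which no component has more links than nodes. In a pseudoforest the number of NB walks of a given length stays bounded, while two cycles in one component give exponentially many. The links of a pseudoforest can be assigned to distinct endpoints.

## Approximation algorithms for the NoN

Both algorithms adapt the orientation relaxations for single networks [7,11]. We use a variable $x_i$ for silencing and a variable $y_i$ for inactivity, subject to

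$$
0\le x_i\le y_i\le1,\qquad y_i=x_i\ \text{ if }\mathcal F(i)=\emptyset,\qquad y_i\le x_i+x_j\ \text{ for }j\in\mathcal F(i).\tag{4}
$$

Every configuration satisfies Eq. (4) with $x=1-n$ and $y=1-\sigma$. Each link $e=ij$ also has variables $a_{e,i},a_{e,j}\ge0$.

### Minimization of the eigenvalue: proof of Theorem 1(a)

For a positive integer $K$, minimize $\sum_i x_i$ subject to Eq. (4) and

$$
a_{e,i}+a_{e,j}\ge1-y_i-y_j\quad(e=ij),\qquad\sum_{e\ni i}a_{e,i}\le K.\tag{5}
$$

By (F1), every subgraph of an optimal active graph has a node of degree at most $\lambda^*(q)+1$. Remove such nodes one at a time, assigning to each its remaining links. This gives a feasible point of value at most $qN$ for $K=\lfloor\lambda^*(q)\rfloor+1$. The algorithm takes the least $K$ for which the value is at most $qN$.

Put $\eta=\varepsilon/9$ and $T=\{i:y_i\ge1/2-\eta\}$. To inactivate $T$ it suffices to silence its nodes without control links, together with a vertex cover of the control links touching $T$. By Eq. (4), the numbers $\min\{1,x_i/(1/2-\eta)\}$ solve this covering problem fractionally, with total weight at most $(2q+4\eta)N$.

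An optimal fractional cover with values in $\{0,\frac12,1\}$ can be found in polynomial time [16]. Suppose it has $N_1$ ones and $N_{1/2}$ halves, and write $N_1+N_{1/2}/2=uN$. Then $u\le\min(1,2q+4\eta)$. Since $N_1+N_{1/2}\le N$, also $N_{1/2}\le2N\min(u,1-u)$.

Following Ref. [15], silence all ones, and all halves except those in the module that contains the most halves. Control links join different modules, so this is a cover. Its size is at most

$$
N_1+\Big(1-\frac1m\Big)N_{1/2}\le N\,Q_m(u/2)\le N\,(Q_m(q)+8\eta),
$$

because $Q_m$ is increasing with slope at most 4.

Every link still active has both ends outside $T$, so $a_{e,i}+a_{e,j}>2\eta$. By Eq. (5) there are at most $KN/(2\eta)$ such links. Hence at most $\eta N$ nodes have active degree above $K/\eta^2$. Silence these too. The total fraction is at most $Q_m(q)+9\eta$, and (F1) gives $\lambda\le K/\eta^2$. ∎

### Algorithm for the influencers: proof of Theorem 3

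Minimize $\sum_i x_i$ subject to Eq. (4) and

$$
a_{e,i}+a_{e,j}\ge\begin{cases}1-y_i-y_j&e=ij\text{ an intralink},\\1-x_i-x_j&e=ij\text{ a control link},\end{cases}
\qquad\sum_{e\ni i}a_{e,i}\le1-y_i.\tag{6}
$$

A control link with two unsilenced ends is active. By (F2), the value is therefore at most $q_{\rm infl}N$. We round an optimal point to a solution of size at most $3\sum_i x_i$.

**Working instances.** We maintain a multigraph whose nodes are *free* or *dependent*, and whose links are *plain* or *control*. Some dependent nodes are *marked*. Control links are never loops and are never parallel to each other. A control link that acquires two free ends is immediately relabeled plain.

Given $S$, a node is inactive if it lies in $S$, or if it is dependent and all its control neighbors lie in $S$. In particular, a dependent node without control links is inactive. A *solution* is a set $S$ that inactivates every marked node and leaves a pseudoforest. Initially the intralinks are plain, the nodes with $\mathcal F(i)\ne\emptyset$ are dependent, and nothing is marked.

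For a node $v$ of a subgraph $J$, let $c_J(v)$ and $p_J(v)$ count its control and plain link ends, with loops counted twice. Put

$$
f_J(v)=c_J(v)\big(\tfrac12-x_v\big)+\big(p_J(v)-1\big)\big(\tfrac12-y_v\big)-\tfrac12.\tag{7}
$$

We maintain two invariants.

**(I1)** We have $0\le x_v\le y_v$, with $y_v=x_v$ at free nodes. If $v$ is dependent and $vw$ is a control link, then $y_v\le x_v+x_w$. A marked node has $y_v=1/2$ and no plain links.

**(I2)** Every subgraph $J$ of minimum degree at least two has $\sum_{v\in J}f_J(v)\le0$.

Initially (I1) follows from Eq. (4), and (I2) follows by summing Eq. (6) over the links of $J$. Relabeling a link between free nodes changes neither $f$ nor the solutions.

**Reductions.** Call a free node a *connector* if it has degree two and both its links are control links. Its two neighbors are then distinct and dependent. Repeatedly apply the first applicable rule.

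1. If $x_v\ge1/3$, silence $v$ and delete it.
2. Delete a dependent node without control links. Also delete a free node that has no link, only one plain non-loop link, or only one loop.
3. If $v$ is dependent and unmarked and $y_v\ge1/2$, mark it, delete its plain links, and set $y_v=1/2$.
4. If $v$ is dependent and unmarked and has at most one plain link end, make it free and set $y_v=x_v$.
5. Suppose $u$ has exactly one control link $uv$, and $u$ is dependent or has degree at most two. Contract $uv$ to a free node $w$ with $x_w=y_w=x_u+x_v$, keeping all other links. Silencing $w$ will mean silencing $v$.
6. Suppose a free node $o$ has exactly two links $ov,ow$, both plain and neither a loop. Replace $o$ by a plain link $vw$, which is a loop if $v=w$. Add $x_o$ to $x_v$ and to $y_v$.
7. If a connector $o$ has neighbors $v,w$ with $x_v+x_o+x_w\ge2/3$, silence $v$ and $w$ and delete all three nodes.

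Each rule lowers the number of nodes or the number of unmarked dependent nodes, and raises neither. So there are at most $2N$ steps. The number of inputs already silenced plus $3\sum x_v$ never increases.

*Solutions extend backward through each rule.* For rules 1 and 7, add the silenced nodes to the solution. Undoing rule 2 restores an inactive node, an isolated or pendant node, or an isolated loop. The links deleted by rule 3 end at an inactive node. Undoing rule 4 can only shrink the active graph. Undoing rule 6 subdivides a link, or adds a pendant or isolated node.

For rule 5, all control links of $w$ come from $v$, so the states of the other nodes are unaffected. If $w$ is unsilenced, then $u$ and $v$ are both active, and undoing the contraction adds one node and one link to a component. If $w$ is silenced, then $u$ is inactive, pendant or isolated, and it is inactive if dependent. Finally, if $u$ or $v$ was marked, (I1) gives $x_w\ge1/2$. The next step then silences $w$, so the marks are respected.

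*The invariants are preserved.* This is immediate for (I1). Deletions preserve (I2). Rules 3 and 4 lower $y_v$ at a node with $p_J(v)\le1$, which cannot raise $f_J(v)$.

In rule 6, the increase of $x_v$ and $y_v$ lowers $f_J(v)$ by $(\deg_Jv-1)x_o\ge x_o$. If $J$ uses the new link, this compensates for the loss of the term $f(o)=-x_o$ from the corresponding old subgraph.

In rule 5, (I1) gives $y_u,y_v\le x_w$. So the expression (7), evaluated on any $d\ge1$ link ends at $u$ or at $v$, is at least $(d-1)(\frac12-x_w)-\frac12$. Let a new subgraph $J$ contain $w$, with $d_u$ ends inherited from $u$ and $d_v$ from $v$. If one of these numbers is zero, apply the old (I2) to the same links. Otherwise apply it to these links together with $uv$. That link contributes $1-x_w$, so the old terms at $u$ and $v$ sum to at least

$$
(d_u+d_v-2)\big(\tfrac12-x_w\big)-1+(1-x_w)=f_J(w).
$$

**Final rounding.** When no rule applies, every $x_v$ is below $1/3$ and every remaining node is of one of three kinds:

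- a dependent node with $c(v)\ge2$ that is either marked, or has $p(v)\ge2$ and $y_v<1/2$;
- a free node of degree $d(v)\ge3$;
- a connector.

Thus (I2) applies to the whole graph. Give each node the credit $b(v)=3x_v+\frac32f(v)$, so that $\sum b(v)\le3\sum x_v$. For dependent nodes put $s_v=\frac12-y_v\ge0$, and note that $(p(v)-1)s_v\ge s_v$. Since $\frac12-x_v>\frac16$, Eq. (7) gives

$$
b(v)\ \ge\ \begin{cases}\frac34+\frac14\,(c(v)-2)+\frac32s_v&v\text{ dependent},\\[2pt]
\frac34+\frac14\,(d(v)-3)&v\text{ free},\ d(v)\ge3,\\[2pt]
\frac32x_v&v\text{ a connector}.\end{cases}\tag{8}
$$

Let each connector $o$ transfer $\frac32\max(\frac16-s_v,0)$ to each of its neighbors $v$. It can afford this. By (I1), $s_v\ge\frac12-x_v-x_o$, so $\frac16-s_v<x_o$. For its two neighbors $v,w$ together, the failure of rule 7 gives

$$
\big(\tfrac16-s_v\big)+\big(\tfrac16-s_w\big)\le x_v+x_w+2x_o-\tfrac23<x_o.
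$$

After the transfers every neighbor of a connector has credit at least 1.

Let $W$ consist of the free nodes of degree three and the dependent nodes with $c(v)=2$ that have no connector neighbor. Nodes in $W$ have credit at least $3/4$. All other non-connectors have credit at least 1.

On $W$, consider the graph formed by the control links and the non-loop plain links between free nodes. Its maximum degree is at most three, so a greedy choice gives an independent set $I$ with $|I|\ge|W|/4$. Silence every non-connector outside $I$. The number silenced is at most $\sum b(v)$.

Both control neighbors of a dependent node in $I$ are silenced. Hence every dependent node, and in particular every marked node, is inactive. The active nodes are the connectors and the free nodes of $I$. No two of them are adjacent, and each has at most one loop. This is a solution. Undoing the reductions and applying (F2) proves the theorem. ∎

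## Method to construct the hard NoN

### The source of hardness

Write $\alpha$ for the independence number. We use the one-free-bit test of Bansal and Khot [17] in the following form, which is also the case $k=2$ of the construction in Ref. [18], Sec. 4.1.

*Under the UGC, for every $\gamma>0$ there is a constant $r$ for which the following is NP-hard. Given $M$ constraints, each requiring a nonempty list of at most $r$ Boolean literals to be all equal, distinguish whether at least $(1-\gamma)M$ or at most $\gamma M$ of them can be satisfied simultaneously.*

The next lemma is their graph version, with degrees bounded by Trevisan's method [19].

**Lemma 1.** *Assume the UGC and fix $\delta>0$. For $n$-node graphs $\Gamma$ of bounded degree without isolated nodes, it is NP-hard to distinguish the following cases.*

*(Y) There are disjoint independent sets $V_0,V_1$, each of size at least $(\frac12-\delta)n$.*

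*(N) $\alpha(\Gamma)\le\delta n$.*

*Proof.* We may assume that no constraint contains opposite literals. Indeed, more than $\gamma M$ such constraints decide the instance, and discarding fewer at most doubles $\gamma$.

Create two nodes per constraint, one for each assignment of its variables that satisfies it. A variable occurring in $t$ constraints is set to 0 by $t$ nodes and to 1 by $t$ nodes. Join these two groups by a bounded-degree bipartite expander without isolated nodes, in which any two opposite sets of size at least $\gamma t/r$ are adjacent.

An assignment and its negation satisfy the same constraints, and the nodes agreeing with them give $V_0$ and $V_1$. Conversely, take an independent set. For each variable, one of the two groups contains fewer than $\gamma t/r$ of its members, and we delete those. At most $\gamma M$ nodes are deleted in total. The rest agree with a single assignment, so in the second case they number at most $\gamma M$. Thus $\alpha\le\gamma n$, and we take $\gamma\le\delta$. ∎

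### Amplifying the links

Let $Y$ be a graph and $E'$ a set of its links. A *$(\delta,L)$-lift of order $B$* replaces each node $i$ by the fiber $\{i\}\times[B]$. A link $ij\notin E'$ becomes the $B$ links $(i,b)(j,b)$. A link in $E'$ becomes a bipartite graph between the two fibers, in which any two opposite sets of size at least $\delta B$ span a graph with NB eigenvalue at least $L$. By (F1), complete bipartite graphs suffice when $\delta B\ge L+1$. A standard random construction also avoids short cycles.

**Lemma 2.** *Fix $\delta,L,\Delta$ and $g\ge3$. If $Y$ has maximum degree at most $\Delta$ and $Y-E'$ has girth greater than $g$, then a $(\delta,L)$-lift of constant order and girth greater than $g$ can be computed in polynomial time.*

*Proof.* Orient the links of $E'$. Color them with a constant number of colors so that links within distance $g$ have different colors. Give each color $D$ independent uniform permutations of $[B]$. For an oriented link $ij$ and each permutation $\pi$ of its color, join $(i,b)$ to $(j,\pi(b))$ for all $b$.

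Fix sets $A,A'\subseteq[B]$ of size at least $\delta B$. Hoeffding's inequality for sampling without replacement gives

$$\Pr\big[\,|\pi(A)\cap A'|<\delta^2B/2\,\big]\le e^{-\delta^3B/2}.$$

For a given color, the probability that some pair $A,A'$ suffers this for at least half of the permutations is at most $4^B2^De^{-\delta^3BD/4}$. For large fixed $D$, this tends to zero as $B\to\infty$. Every pair then spans at least $D\delta^2B/4>2B(L+1)$ links. A simple graph with that many links on at most $2B$ nodes has a subgraph of minimum degree at least $L+1$, so (F1) applies.

The short-cycle counts of a fixed number of random permutations have a joint Poisson limit [20]. Hence, with probability bounded away from zero, no nonempty reduced word of length at most $g$ in the permutations has a fixed point. Both properties therefore hold for some constant $B$, and exhaustive search finds suitable permutations. The words of length two show that the lift is simple.

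A cycle of length at most $g$ in the lift must use a link above $E'$. Reading the permutations along it gives a nonempty word with a fixed point. Two consecutive letters that cancel would, by the coloring, traverse the same lifted link twice. So the word is reduced, a contradiction. ∎

### Definition of the product NoN

Let $H$ be a properly $m$-colored graph, with a set $T$ of *targets* that touches every link. Let $\tau(H)$ be the least size of a set that touches every link and contains every isolated target. Let $U$ be a finite set, with a graph $\Gamma_t$ on $U$ for each $t\in T$.

The NoN $P$ has nodes $U\times V(H)$, and the module of a node is the color of its second coordinate. Each set $\{u\}\times V(H)$ carries a copy of $H$ made of control links. Each set $U\times\{t\}$ carries a copy of $\Gamma_t$ made of intralinks. Let $\widehat P$ be a $(\delta,L)$-lift of $P$, with $E'$ the set of intralinks and with modules inherited from $P$.

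**Lemma 3.** *(i) Suppose silencing a fraction $q$ of $P$ leaves no active intralink. Then silencing the corresponding fibers of $\widehat P$ leaves $B$ disjoint copies of the same active graph.*

*(ii) Suppose $\alpha(\Gamma_t)\le\delta|U|$ for all $t$. Then every set $S$ in $\widehat P$ with $\lambda(S)<L$ contains at least a fraction $\tau(H)/|V(H)|-2\delta$ of the nodes.*

*Proof.* Part (i) follows from the definition of the lift.

For (ii), fix $t$, and consider the elements $u$ for which the fiber of $(u,t)$ has at least $\delta B$ active nodes. They are independent in $\Gamma_t$, since otherwise $\lambda(S)\ge L$. So at most a fraction $2\delta$ of the copies of $t$ are active.

The control graph of $\widehat P$ consists of disjoint copies of $H$. A control link with no silenced end has two active ends, one of which is a target. An unsilenced isolated target is also active. So in each copy of $H$, the silenced nodes and the active targets together number at least $\tau(H)$. Sum over the copies. ∎

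### Two nested covers: proof of Theorem 1(b,c)

Take $\Gamma$ from Lemma 1. Let $H_1$ have nodes $(v,k)\in V(\Gamma)\times[m]$, colored by $k$. Join $(v,k)$ to $(v',k')$ when $vv'$ is a link of $\Gamma$ and $k\ne k'$.

In case (Y), the nodes with $v\notin V_0$ form a cover of relative size at most $\frac12+\delta$. In case (N), take an independent set of $H_1$. The nodes $v$ that occur in it at least twice are independent in $\Gamma$. Its relative size is therefore at most $\frac1m+\delta$.

For part (c), replace $H_1$ by a $(\delta,2)$-lift from Lemma 2, with all links in $E'$. The cover lifts. The fibers in which an independent set has at least $\delta B$ nodes are pairwise nonadjacent, so the bound in case (N) becomes $\frac1m+2\delta$. The maximum degree is now at most a constant $\Lambda$ that does not depend on $L$.

Put $q'=q-\varepsilon/8$ and $\theta=\min(4q',2-4q')$. Let $H$ consist of copies of $H_1$, making up a fraction $\theta$ of its nodes, and of isolated nodes. All nodes in the copies are targets. The isolated nodes are targets exactly when $q'>1/4$. Take $U=V(\Gamma)$ and $\Gamma_t=\Gamma$ for every target $t$.

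In case (Y), $\tau(H)/|V(H)|\le2q'+\delta$. For every $u\notin V_0$, silence a set attaining $\tau(H)$ in the copy $\{u\}\times V(H)$. This inactivates all targets of that copy. Since $V_0$ is independent, no intralink remains active. The fraction used is at most $(\frac12+\delta)(2q'+\delta)\le q$ for small $\delta$. By Lemma 3(i) and (F1), $\lambda^*(q)$ is at most the maximum degree of $H$.

In case (N),

$$
\frac{\tau(H)}{|V(H)|}\ge\theta\Big(1-\frac1m\Big)+(1-\theta)\,\mathbf 1_{q'>1/4}-2\delta=Q_m(q')-2\delta.
$$

Since $Q_m(q')\ge Q_m(q)-\varepsilon/2$, Lemma 3(ii) gives $\lambda^*(Q_m(q)-\varepsilon)\ge L$ once $\delta<\varepsilon/8$.

For (c), obtain $\widehat P$ from Lemma 2. For (b), use complete bipartite graphs with $B=|V(P)|^c$ and $L=\delta B-1$. Then $N=|V(P)|^{c+1}$. For a large constant $c$, the degrees of $H$ are at most $N^\varepsilon$ and $L\ge N^{1-\varepsilon}$. ∎

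### The tetrahedral circuit: proof of Theorem 2

Let $H_0$ be a cubic graph on $h$ nodes, with labels $\chi(a)\in\mathbb F_2^2$ such that every node has exactly one neighbor of each other label. Each label then occurs $h/4$ times. The smallest example is $K_4$.

Form $H$ by replacing each link $ab$ with a path $a,t_{ab},t_{ba},b$. The $3h$ new nodes are the targets. Put the old nodes in module 1, and the two inner nodes of each path in modules 2 and 3. Subdividing a link twice raises the vertex cover number by exactly one [21], so

$$
\frac{\tau(H)}{|V(H)|}=\frac{3h/2+h-\alpha(H_0)}{4h}=\frac58-\frac{\alpha(H_0)}{4h}.\tag{9}
$$

Take $\Gamma$ from Lemma 1 and put $U=V(\Gamma)^2$. For a target $t$ on the path from $a$ to $b$, choose a coordinate $j\in\{1,2\}$ whose unit vector satisfies $e_j\ne\chi(a)+\chi(b)$. In $\Gamma_t$, join two pairs when their $j$th coordinates are adjacent in $\Gamma$ and their other coordinates agree. Obtain $\widehat P$ from Lemma 2, using $g=3$ when no girth is prescribed. It has bounded degree and $k^{\rm out}\le3$.

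*Case (Y).* Call $u\in U$ good if both its coordinates lie in $V_0\cup V_1$. The indices of the two sets containing them define a label $\ell(u)\in\mathbb F_2^2$. At most a fraction $4\delta$ of the elements are not good, and we silence their copies of $H$ entirely.

In the copy of a good $u$, silence each old node $a$ with $\chi(a)=\ell(u)$, and silence $t_{ba}$ for each of its three neighbors $b$ in $H_0$. This uses $h$ of the $4h$ inputs. Each such $t_{ab}$ loses both its control neighbors and becomes inactive. Every remaining node has exactly two active control neighbors, so the active part of the copy is a union of disjoint cycles.

A target on the path from $a$ to $b$ is active exactly when $\ell(u)\notin\{\chi(a),\chi(b)\}$. Along an intralink between good elements, $\ell$ changes by $e_j$. By the choice of $j$, adding $e_j$ exchanges $\{\chi(a),\chi(b)\}$ with its complement. So no intralink is active. Lemma 3(i) and (F2) give $q_{\rm infl}\le\frac14+4\delta$.

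*Case (N).* Each $\Gamma_t$ is a disjoint union of copies of $\Gamma$, so Lemma 3(ii) applies. For $H_0=K_4$, Eq. (9) equals $9/16$. Taking $\delta<\varepsilon/4$ proves the first assertion.

*Large girth.* Take four label classes of size $z$, a large multiple of 50, and join each pair of classes by an independent uniform perfect matching. As in Lemma 2, the resulting $H_0$ has girth greater than $g$ with probability bounded away from zero.

An independent set has at most $z$ nodes in any two classes, hence at most $1.5z$ in any three. If its size exceeds $0.49h=1.96z$, it has more than $0.46z$ nodes in every class. Put $\beta=0.46$. The expected number of independent sets with exactly $\beta z$ nodes per class is

$$
\binom{z}{\beta z}^{4}\left[\binom{(1-\beta)z}{\beta z}\Big/\binom{z}{\beta z}\right]^{6}
=\exp\Big\{z\Big[6(1-\beta)\,\mathcal H\Big(\frac{\beta}{1-\beta}\Big)-2\mathcal H(\beta)\Big]+o(z)\Big\},
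$$

where $\mathcal H$ is the binary entropy in nats. The bracket equals $1.3591\ldots-1.3798\ldots<0$, so the expectation tends to zero. Hence some fixed $H_0$ has girth greater than $g$ and $\alpha(H_0)\le0.49h$. For it, Eq. (9) is at least $0.5025$, and Lemma 2 keeps the girth of $\widehat P$ above $g$. ∎
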